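# Strong accumulation points of an approximate gradient projection method for nonconvex optimal control problems under a strict Kelley condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strong $L^2$ accumulation points of the progressively refining Runge-Kutta gradient projection method of Chryssoverghi (2005) are known to be extremal, if there are any. We prove that they exist for a class of nonconvex problems with singular arcs. The data are $C^2$ and the control set is compact. The control consists of a part satisfying the strengthened Legendre condition and a box constrained part that enters affinely and satisfies a commutativity condition; either part may be absent. We assume that the mesh sizes are summable over the iterations, that the divided differences of the controls stay bounded, and that the weak accumulation points satisfy the strict generalized Legendre-Clebsch (Kelley) condition. No second order sufficient condition, analyticity or switching structure is required. If the square roots of the mesh sizes are summable, the controls approach a compact set of extremals along a set of iterations of density one. If, in addition, the problem is affine in the whole control and the Kelley matrix is uniformly positive definite along all admissible trajectories, the whole sequence converges strongly after almost every linear perturbation of the cost by a polynomial of sufficiently high degree.

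**Keywords:** optimal control, gradient projection method, progressive refining, strong convergence, singular arcs, generalized Legendre-Clebsch condition.

## 1. Introduction

Chryssoverghi (2005) proposed a gradient projection method that combines Runge-Kutta schemes, piecewise polynomial controls, a nonmatching adjoint and a mesh refined during the iterations. His main result (Theorem 4.1 there) states that, under boundedness assumptions, a strong $L^2$ accumulation point of the controls is extremal. The existence of such a point is obtained only for unconstrained problems with a strongly monotone gradient (Theorem 4.2 there). One can avoid the question by using relaxed controls, as in Chryssoverghi, Coletsos and Kokkinis (2001). The difficulty is nevertheless real: gradient projection in a Hilbert space includes alternating projections, which need not converge in norm (Hundal, 2004).

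The published positive results known to us obtain compactness in one of two ways. The first is convexity in the control, through $L^2$ sufficient conditions (Dunn, 1996), a Tikhonov term (Natemeyer and Wachsmuth, 2021; Scagliotti, 2023), or a strongly convex feasible set (Veliov and Vuong, 2020). The second is a bang-bang limit (Preininger and Vuong, 2018), towards which weak convergence is automatically strong (Visintin, 1984). Neither is available on a singular arc, where rapid oscillations of fixed amplitude have an arbitrarily small effect on the cost and on its gradient.

In this paper we prove that strong accumulation points exist for nonconvex problems with singular arcs, without changing the algorithm. The problem must have the structure (A1)–(A3) of Section 2, which includes every single-input control-affine problem with $C^2$ data, bounded controls and bounded states. Assuming bounded divided differences, summable mesh sizes and the strict Kelley condition at the weak accumulation points, Theorem 4.1 gives strong accumulation points. The extremals may be nonisolated and nonoptimal, they may have infinitely many arcs, and the states are not assumed to converge. For affine problems with a uniform Kelley condition and somewhat faster refining, Theorem 4.2 gives strong convergence of the whole sequence for almost every polynomial linear perturbation of the cost. Periodic refining, used in the computations of Chryssoverghi (2005), meets all our mesh conditions.

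The proof follows a weighted $H^1$ seminorm of Lipschitz approximations to the iterates. Persistent oscillation on a singular set would make this nonnegative quantity decrease at a fixed rate. Bang-bang switchings make it increase, and they may move during the iterations, so we construct moving weights that exclude them. Differentiating an evolution equation to estimate a gradient is Bernstein's classical technique. Scagliotti (2023) used Sobolev bounds along an unconstrained gradient flow, where they come from a Tikhonov term. For Theorem 4.2 we also use the transformation of Goh (1966), see also Aronna et al. (2012), and a genericity argument in the manner of Spingarn and Rockafellar (1979).

## 2. The continuous optimal control problem

We minimize $G(w):=g(y(T))$ subject to
$$y'=f(t,y,w)\ \text{ in } I:=[0,T],\qquad y(0)=y^0,\qquad w\in W:=\{w\in L^2(I,\mathbb R^q)\mid w(t)\in U \text{ a.e.}\},$$
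where $U$ is compact and convex. An integral cost is treated as an additional state. We suppose throughout that $f$ and $g$ are $C^2$, and that the states corresponding to any bounded subset of $L^\infty$ exist on $I$ and are uniformly bounded. The letter $C$ denotes various constants.

Set $x:=(y,z)$, $H(t,x,u):=z^Tf(t,y,u)$ and $F:=(f,-f_y^Tz)=J\nabla_xH$, where $J$ is the standard symplectic matrix. For $w\in L^\infty$, the state-adjoint pair $x_w$ solves
$$x'=F(t,x,w),\qquad y(0)=y^0,\qquad z(T)=\nabla g(y(T)),$$
and the gradient of $G$ is $G'(w)=H_u(\cdot,x_w,w)$. On bounded subsets of $L^\infty$, Gronwall's inequality gives
$$\|x_w-x_v\|_\infty+\|G'(w)-G'(v)\|_2\le C\|w-v\|_2. \tag{2.1}$$

Fix $\gamma>0$, let $P_U$ be the pointwise projection onto $U$, and define
$$\Phi(w):=P_U\big(w-G'(w)/\gamma\big),\qquad \operatorname{res}(w):=\|w-\Phi(w)\|_2,\qquad \Gamma(w):=\max_{v\in W}(G'(w),w-v)_2 .$$
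A control $w\in W$ is *extremal* if $\Gamma(w)=0$, or equivalently $\operatorname{res}(w)=0$. For $v\in W$ we have $(G'(w),\Phi(w)-v)_2\le\gamma(w-\Phi(w),\Phi(w)-v)_2$, and therefore
$$\Gamma(w)\le C\operatorname{res}(w),\qquad w\in W. \tag{2.2}$$

We write $u=(u^0,\hat u)$, with $u^0\in\mathbb R^{q-r}$, $\hat u=(u^1,\dots,u^r)$ and $0\le r\le q$. The following assumptions hold in the whole paper.

**(A1)** $U=U^0\times\prod_{i=1}^r[u^i_-,u^i_+]$ and $f=f_0(t,y,u^0)+\sum_{i=1}^ru^if_i(t,y)$.

**(A2)** With $\sigma^i(t,x):=z^Tf_i(t,y)$, the functions
$$\rho^i:=\sigma^i_t+\nabla_x\sigma^i\cdot F=z^T(f_{i,t}+f_{i,y}f-f_yf_i),\qquad i=1,\dots,r,$$
do not depend on $u$.

**(A3)** If $r<q$, there exists $\nu>0$ such that $H_{u^0u^0}(t,x_w(t),u)\ge\nu\,\mathrm{Id}$ for all $t\in I$, $w\in W$, $u\in U$.

Assumption (A2) says that $f_1,\dots,f_r$ commute and that their brackets with $f_0$ do not depend on $u^0$. It is automatic if $q=r=1$, or if $f=f_0(t,y)+B(t)u$.

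Set $F_j:=J\nabla_x\sigma^j$ and define the *Kelley matrix* by $Q^{ij}:=-\nabla_x\rho^i\cdot F_j$. Let $\sigma_w,\rho_w,Q_w$ denote the values of $\sigma,\rho,Q$ along $(t,x_w(t))$. For a continuous function $A$ we then have
$$\sigma_w'=\rho_w,\qquad \rho_w'=A(t,x_w,w^0)-Q_w\hat w. \tag{2.3}$$

For an extremal $w$, let $S^i_w:=\{t\mid u^i_-<w^i(t)<u^i_+\}$. Almost everywhere on $S^i_w$ we have $\sigma^i_w=0$, hence also $\rho^i_w=0$. We say that $w$ satisfies the *strict Kelley condition* if

**(K)** for a.e. $t$, $v^TQ_w(t)v>0$ for every nonzero $v\in\mathbb R^r$ such that $v^i=0$ whenever $t\notin S^i_w$.

This is the strict form of the necessary condition of Kelley (1964) and Goh (1966). It is a pointwise condition, it does not imply local optimality, and it is void for bang-bang controls.

We call a sequence $(w_k)$ in $L^\infty$ *asymptotically extremal* if $\|w_k-P_Uw_k\|_\infty\to0$ and $\operatorname{res}(w_k)\to0$.

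**LEMMA 2.1** *Let $(w_k)$ be asymptotically extremal and $w_k\rightharpoonup w$ in $L^2$. Then $w$ is extremal, $x_{w_k}\to x_w$ uniformly, $w^0_k\to w^0$ in $L^2$, and $w^i_k\to w^i$ in $L^2(I\setminus S^i_w)$ for $i=1,\dots,r$.*

*Proof.* By (2.1) we may replace $w_k$ by $P_Uw_k$. Then $w_k,w\in W$ and $\Gamma(w_k)\to0$. By Ascoli's theorem, a subsequence of $(x_{w_k})$ converges uniformly to some $x=(y,z)$.

The inequality in (A3) holds along $x$. Let $v(t)$ be the unique minimizer of $z(t)^Tf_0(t,y(t),\cdot)$ on $U^0$; it is continuous in $t$. Testing $\Gamma(w_k)$ with $(v,\hat w_k)$ and using the optimality of $v$, we get
$$\nu\|w^0_k-v\|_2^2\le\big(H_{u^0}(\cdot,x,w_k^0)-H_{u^0}(\cdot,x,v),\,w^0_k-v\big)_2\le\Gamma(w_k)+o(1).$$
Thus $w_k^0\to v=w^0$ strongly. As $F$ is affine in $\hat u$, we can pass to the limit in the integrated state and adjoint equations and obtain $x=x_w$. The limits being unique, these convergences hold for the whole sequence.

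It follows that $G'(w_k)\to G'(w)$ strongly, so $\Gamma(w)=0$. Finally, on each of the sets $\{w^i=u^i_\pm\}$ the bounded functions $w^i_k-w^i$ have constant sign, and their integrals tend to zero. This proves the last assertion. ■

A *weight* is a nonnegative Lipschitz function on $I$ vanishing at $0$ and $T$. We fix the weight $\psi(t):=\min(t,T-t)/T$. For weights $\varphi$ and $\chi=(\chi^1,\dots,\chi^r)$, set
$$V^i(w,\varphi):=\int_Iw^i\,(\varphi\rho^i_w)'\,dt,\qquad V(w,\chi):=\sum_{i=1}^rV^i(w,\chi^i),$$
$$D(v,w):=\int_I\psi\,(\hat v-\hat w)^TQ_w(\hat v-\hat w)\,dt .$$
For an extremal $w$, let $\mu^i_w$ be the purely atomic measure giving mass $(u^i_+-u^i_-)|\rho^i_w(t)|$ to each simple zero $t\in(0,T)$ of $\sigma^i_w$.

**LEMMA 2.2** *The masses of the measures $\mu^i_w$ are bounded uniformly over all extremals $w$, and $V^i(w,\varphi)=\int\varphi\,d\mu^i_w$ for every weight $\varphi$.*

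*Proof.* We omit the indices. If both end-points $t_1,t_2$ of a component of $\{\sigma\ne0\}$ are zeros of $\sigma$, then $\rho(t_1)\rho(t_2)\le0$, so
$$|\rho(t_1)|+|\rho(t_2)|\le\int_{t_1}^{t_2}|\rho'|\,dt.$$
There are at most two other components. This bounds the mass.

Let $\bar u$ be the midpoint of $[u_-,u_+]$ and $\ell$ its half-length. Where $\sigma\neq0$ we have $w=\bar u-\ell\operatorname{sign}\sigma$. The Lipschitz function $\varphi\rho$ vanishes a.e. on $\{\sigma=0\}$, hence so does its derivative. Since $\int_I(\varphi\rho)'dt=0$, summation over the components $(t_1,t_2)$ gives
$$\int_Iw(\varphi\rho)'dt=-\ell\int_{\{\sigma\ne0\}}\operatorname{sign}\sigma\,(\varphi\rho)'dt=\ell\sum\big[(\varphi|\rho|)(t_1)+(\varphi|\rho|)(t_2)\big].$$
Each simple zero in $(0,T)$ occurs exactly twice in this sum, and the other end-points contribute nothing. ■

The next lemma shows that oscillations lower the value of $V$.

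**LEMMA 2.3** *In the situation of Lemma 2.1, set $\eta_k:=\hat w_k-\hat w$. For every fixed vector of weights $\chi$,*
$$V(w_k,\chi)=\sum_i\int\chi^i\,d\mu^i_w-\int_I\sum_{i,j}\chi^iQ_w^{ij}\eta^i_k\eta^j_k\,dt+o(1). \tag{2.4}$$
*If $w$ satisfies (K), then $\liminf D(w_k,w)\ge0$, and $\limsup D(w_k,w)\le0$ implies that $w_k\to w$ in $L^2$.*

*Proof.* By Lemma 2.1 and (2.3), $\rho_{w_k}\to\rho_w$ uniformly and $\rho_{w_k}'-\rho_w'+Q_w\eta_k\to0$ in $L^2$. Hence
$$V(w_k,\chi)=V(w,\chi)-\int_I\sum_{i,j}\chi^iQ^{ij}_ww^i_k\eta^j_k\,dt+o(1).$$
Now (2.4) follows from $w^i_k=w^i+\eta_k^i$, $\eta_k\rightharpoonup0$ and Lemma 2.2.

Let $\tilde\eta^i_k$ equal $\eta^i_k$ on $S^i_w$ and zero elsewhere. Then $\eta_k-\tilde\eta_k\to0$ in $L^2$ by Lemma 2.1. By (K), there is a measurable function $\nu_w$, positive a.e., such that
$$D(w_k,w)\ge\int_I\psi\,\nu_w|\tilde\eta_k|^2dt+o(1).$$
This gives the lower limit. If $\limsup D(w_k,w)\le0$, then $\tilde\eta_k\to0$ in measure, hence in $L^2$ by boundedness. ■

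Let $\theta_\varepsilon(s):=\min\{1,\max(0,2-|s|/\varepsilon)\}$, which equals $1$ for $|s|\le\varepsilon$. The mass carried by the switchings of small slope is measured by
$$M_\varepsilon(w):=\sum_i\int\psi\,\theta_\varepsilon(\rho^i_w)\,d\mu^i_w .$$

**LEMMA 2.4** *Let $\Omega$ be a weakly compact set of extremals satisfying (K). Then $\Omega$ is compact in $L^2$, and $\sup_\Omega M_\varepsilon\to0$ as $\varepsilon\to0$.*

*Proof.* Let $w_k\in\Omega$ and $w_k\rightharpoonup w\in\Omega$, and let $\delta>0$. The measures $\mu^i_w$ are finite and atomic. Cutting out small neighborhoods of finitely many atoms, we find a weight $\varphi\le\psi$ such that $\sum_i\int\varphi\,d\mu^i_w<\delta$ and $\varphi=\psi$ outside a set of Lebesgue measure $\delta$. With $\chi^i=\varphi$ for all $i$, Lemmas 2.2 and 2.3 give
$$0\le V(w_k,\chi)\le C\delta-D(w_k,w)+o(1).$$
Since $\delta$ is arbitrary, $w_k\to w$ strongly. Thus $\Omega$ is compact.

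For such a sequence, (2.4) now yields $\int\varphi\,d\mu^i_{w_k}\to\int\varphi\,d\mu^i_w$ for each $i$ and every weight $\varphi$, in particular for $\varphi=\psi\theta_\varepsilon(\rho_w^i)$. The masses are bounded and $\rho_{w_k}\to\rho_w$ uniformly, so $M_\varepsilon$ is continuous on $\Omega$. As $\mu^i_w$ does not charge $\{\rho^i_w=0\}$, $M_\varepsilon(w)$ decreases to zero with $\varepsilon$. Dini's theorem completes the proof. ■

The two remaining results of this section are needed only for Theorem 4.2. They use the *uniform Kelley condition*

**(UK)** $r=q$, and there exists $\nu>0$ such that $v^TQ_w(t)v\ge\nu|v|^2$ for all $v\in\mathbb R^q$, $t\in I$, $w\in W$.

Let $\Pi_d$ be the space of $\mathbb R^q$-valued polynomials of degree $\le d$ on $I$, let $P_d$ be the $L^2$ projection onto $\Pi_d$, and set $\|v\|_{-1}:=\|\int_0^{\cdot}v\,ds\|_2$.

**PROPOSITION 2.1** *Under (UK), there exist $d_0$ and $\Lambda>0$ such that, for $d\ge d_0$ and $v,w\in W$,*
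$$(G'(w)-G'(v),w-v)_2+\Lambda\|P_d(w-v)\|_2^2\ge\frac\nu2\|w-v\|_{-1}^2. \tag{2.5}$$

*Proof.* For $w\in W$ and $v\in L^\infty$, let $\xi(t):=\int_0^tv\,ds$, and let $\delta x$ be the derivative of $x_w$ in the direction $v$. Then
$$\delta x'=F_x\delta x+\sum_jv^jF_j,\qquad\delta y(0)=0,\qquad\delta z(T)=\nabla^2g\,\delta y(T).$$
Differentiating the definition of $\rho^j$ with respect to $x$, we find $\frac d{dt}F_j(t,x_w)-F_xF_j=J\nabla_x\rho^j$. Goh's variable $\zeta:=\delta x-\sum_j\xi^jF_j$ therefore satisfies
$$\zeta'=F_x\zeta-\sum_j\xi^jJ\nabla_x\rho^j.$$
The $y$-part of $F$ does not depend on $z$. Applying Gronwall's inequality forward to the $y$-part of $\zeta$ and backward to its $z$-part, we obtain $\|\zeta\|_\infty\le C\Theta$, where
$$\Theta:=|\xi(T)|+\max_{t\in I}\Big|\int_0^t\sum_j\xi^j\nabla_x\rho^j(s,x_w)\,ds\Big|.$$
The linearization of $\sigma_w'=\rho_w$ is $(\sigma_x\delta x)'=\rho_x\delta x$. Hence
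$$\begin{aligned}G''(w)[v,v]&=\int_Iv\cdot\sigma_x\delta x\,dt=\xi(T)\cdot(\sigma_x\delta x)(T)-\int_I\xi\cdot\rho_x\delta x\,dt\\&\ge\nu\|\xi\|_2^2-C\big(\|\xi\|_2+|\xi(T)|\big)\Theta .\end{aligned}\tag{2.6}$$

We claim that, for some integer $k$, $G''(w)[v,v]+k\|P_kv\|_2^2\ge\frac\nu2\|\xi\|_2^2$ for all such $w,v$. Otherwise, for every $k$ this inequality is violated by some $w_k,v_k$ with $\|\xi_k\|_2=1$. Since $|\xi_k(T)|\le\sqrt T\|P_kv_k\|_2$, (2.6) gives
$$k\|P_kv_k\|_2^2\le C(1+\|P_kv_k\|_2^2).$$
Thus $P_kv_k\to0$ and $\xi_k(T)\to0$. Integration by parts against polynomials shows that $\xi_k\rightharpoonup0$. Along a subsequence $x_{w_k}$ converges uniformly, and then $\Theta_k\to0$. Now (2.6) gives $\liminf G''(w_k)[v_k,v_k]\ge\nu$ along this subsequence, a contradiction.

Integrating the claim along segments of $W$ proves (2.5), with $d_0=\Lambda=k$. ■

For $a\in\Pi_d$, set $G_a(w):=G(w)+(a,w)_2$, and let $\Gamma_a$ be the corresponding function $\Gamma$.

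**PROPOSITION 2.2** *Suppose (UK) and let $d\ge d_0$. For almost every $a\in\Pi_d$, the cost $G_a$ has finitely many extremals. Moreover, for each of them, say $w^*$, there exists $C$ such that*
$$G_a(w)-G_a(w^*)\le C\,\Gamma_a(w),\qquad\|w-w^*\|_{-1}^2\le C\,\Gamma_a(w) \tag{2.7}$$
*for all $w\in W$ with $\|P_d(w-w^*)\|_2$ sufficiently small.*

*Proof.* Write $P:=P_d$. For $\pi\in\Pi_d$, the functional
$$G^\pi(w):=G(w)+\Lambda\|Pw\|_2^2-(\pi,w)_2$$
is continuous and, by (2.5), strictly convex on $W$. It has a unique minimizer $w[\pi]$, and
$$\big((G^\pi)'(w)-(G^\pi)'(v),w-v\big)_2\ge\Lambda\|P(w-v)\|_2^2. \tag{2.8}$$
Adding the variational inequalities for two values of $\pi$ shows that $\pi\mapsto Pw[\pi]$ is Lipschitz. So is the map $\Psi(\pi):=2\Lambda Pw[\pi]-\pi$ of $\Pi_d$ into itself.

By Rademacher's theorem and the area formula (see Evans and Gariepy, 1992), the points at which $\Psi$ has no derivative or a singular derivative have an image of measure zero. Fix $a$ outside this image. Near each $\pi^*\in\Psi^{-1}(a)$ we then have
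$$\|\pi-\pi^*\|_2\le C\|\Psi(\pi)-a\|_2. \tag{2.9}$$
In particular, the closed set $\Psi^{-1}(a)$ is discrete.

For $w\in W$, let $\pi_w:=2\Lambda Pw-a$. Then $(G^{\pi_w})'(w)=G_a'(w)$, and (2.8) gives
$$\|\Psi(\pi_w)-a\|_2^2=4\Lambda^2\|P(w[\pi_w]-w)\|_2^2\le4\Lambda\,\Gamma_a(w).$$
If $w$ is extremal for $G_a$, then $w=w[\pi_w]$ and $\pi_w$ lies in a fixed bounded part of $\Psi^{-1}(a)$. Hence there are finitely many extremals.

For one of them, $w^*$, the last inequality and (2.9) give $\|P(w-w^*)\|_2^2\le C\Gamma_a(w)$ whenever the left-hand side is small. The first estimate in (2.7) follows from the convexity of $G_a+\frac\Lambda2\|P\cdot\|_2^2$, which yields
$$G_a(w)-G_a(w^*)\le(G_a'(w),w-w^*)_2+\tfrac\Lambda2\|P(w-w^*)\|_2^2.$$
The second follows from (2.5) and $(G_a'(w^*),w-w^*)_2\ge0$. ■

## 3. Discretizations

We use the discretizations of Chryssoverghi (2005). At iteration $n$, the interval $I$ is divided into $N_n$ intervals $I_{ni}$ of length $h_n=T/N_n$. Here $N_n\to\infty$, and $N_{n+1}\in\{N_n,MN_n\}$ for an integer $M\ge2$. Each interval carries $l+1$ equidistant nodes $t^k_{ni}$, including its end-points if $l\ge1$. The corresponding Newton-Cotes coefficients $C^k$ have sum $1$ and are supposed positive.

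Let $W_n$ be the set of possibly discontinuous controls that are polynomials of degree $\le l$ on each $I_{ni}$, with nodal values $w^k_{ni}\in U$. For a given $L'\in[0,+\infty]$, let $W_n'$ consist of those controls in $W_n$ whose first order divided differences (DD) within each interval are bounded by $L'$.

For $w\in W_n$, the state equation is integrated by an explicit Runge-Kutta scheme of order at least $l+1$, and $G_n(w)$ is the value of $g$ at the final discrete state. The adjoint equation is integrated backward by the same scheme. Its intermediate approximations provide values $x^k_{ni}$ at the nodes, which differ by $O(h_n)$ from the adjacent mesh values. Set
$$D_nG(w,v):=h_n\sum_{i,k}C^kH_u(t^k_{ni},x^k_{ni},w^k_{ni})\cdot v^k_{ni},\qquad\|v\|_{2,n}^2:=h_n\sum_{i,k}C^k|v^k_{ni}|^2 .$$

We need only first order consistency: for every $L$ there exists $C$ such that, for all $n$ and all $w\in W_n$ with DD bounded by $L$,
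$$|G_n(w)-G(w)|+\max_{i,k}|x^k_{ni}-x_w(t^k_{ni})|\le Ch_n. \tag{3.1}$$
This is the classical estimate for one-step methods with local error $O(h_n^2)$; see Theorems 3.3 and 3.4 (ii) of Chryssoverghi (2005), with $\mu=1$. The global Lipschitz condition in $y$ used there is not needed here. Indeed, cutting $f$ off outside a large ball changes neither the exact states nor, for small $h_n$, the discrete ones, and the finitely many coarser meshes affect only $C$.

**LEMMA 3.1** *Let $w_n\in W_n'$ have DD bounded by $L$. Let $v_n$ minimize*
$$D_nG(w_n,v-w_n)+\frac\gamma2\|v-w_n\|_{2,n}^2$$
*over $v\in W_n'$, let $e_n$ be the minimum, and set $d_n:=D_nG(w_n,v_n-w_n)$. Then, with $C$ depending on $L$ but not on $n$ or $w_n$:*

*(i) $\|v_n-\Phi(w_n)\|_\infty\le Ch_n$, and the DD of $v_n$ are bounded by $C$;*

*(ii) $d_n\le e_n\le d_n/2\le0$, and $\|v_n-w_n\|_2+\operatorname{res}(w_n)\le C(|e_n|^{1/2}+h_n)$;*

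*(iii) $G_n(w_n+\alpha(v_n-w_n))-G_n(w_n)\le\alpha e_n+C\alpha^2|e_n|+Ch_n$ for $\alpha\in[0,1]$.*

*Proof.* (i) Fix $t\in I_{ni}$ and set $u:=w_n(t)-G'(w_n)(t)/\gamma$. The nodal vector of $v_n$ on $I_{ni}$ is the projection of
$$\big(w^k_{ni}-H_u(t^k_{ni},x^k_{ni},w^k_{ni})/\gamma\big)_{k=0,\dots,l}$$
onto the convex set of admissible nodal vectors, in the norm with coefficients $C^k$. By (3.1), the displayed vector is within $Ch_n$ of $(u,\dots,u)$, whose projection is $(P_Uu,\dots,P_Uu)$. All nodal values of $v_n$ on $I_{ni}$ are therefore within $Ch_n$ of $\Phi(w_n)(t)$. By Lagrange's formula, so is $v_n(t)$.

(ii) The optimality of $v_n$, tested with $w_n$, gives $d_n+\gamma\|v_n-w_n\|_{2,n}^2\le0$. This proves the first chain of inequalities, and also $\frac\gamma2\|v_n-w_n\|^2_{2,n}\le|e_n|$. The function $v_n-w_n$ is uniformly within $Ch_n$ of a piecewise constant function, for which the two norms agree. The estimate follows, using (i).

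(iii) On each interval, the integrand of $(G'(w_n),v_n-w_n)_2$ is within $Ch_n$ of each of the nodal values used in $d_n$. Hence $(G'(w_n),v_n-w_n)_2\le e_n+Ch_n$. It remains to apply (3.1), Taylor's formula with (2.1), and (ii). ■

## 4. Approximate gradient projection method

For compact $U$, the method of Chryssoverghi (2005) reads as follows.

**Algorithm**

*Step 1.* Choose $b,c\in(0,1)$, $s\in(0,1]$, $\gamma>0$ and $w_1\in W_1'$. Take $M=l$ if $l>1$. Set $n:=1$.

*Step 2.* Compute $v_n,e_n,d_n$ as in Lemma 3.1.

*Step 3.* Let $\alpha_n$ be the first of the numbers $\alpha=s,cs,c^2s,\dots$ for which
$$G_n(w_n+\alpha(v_n-w_n))-G_n(w_n)\le\alpha be_n,$$
and let $\alpha_n:=0$ if there is none. An accepted initial step may be enlarged within $(0,1]$, provided this inequality still holds. Set $\tilde w_n:=w_n+\alpha_n(v_n-w_n)$.

*Step 4.* Choose $N_{n+1}$. If the mesh is refined and $l>1$, let $w_{n+1}$ be the element of $W'_{n+1}$ nearest to $\tilde w_n$ in the norm $\|\cdot\|_{2,n+1}$. Otherwise set $w_{n+1}:=\tilde w_n$.

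*Step 5.* Increase $n$ by one and return to Step 2.

We suppose in this section that *the DD of the $w_n$ are uniformly bounded*. Since $w_n\in W_n'$, this is automatic if $L'<+\infty$ or $l=0$.

**LEMMA 4.1** *The sequence $(w_n)$ is asymptotically extremal, $e_n\to0$, $d_n\to0$, and $G(w_n)$ has a limit $G_\infty$. Moreover, there exist $\alpha_0,C_0,C_1>0$ such that:*

*(i) $\alpha_n\ge\alpha_0$ whenever $|e_n|\ge C_1h_n$;*

*(ii) $\|w_{n+1}-(1-\alpha_n)w_n-\alpha_n\Phi(w_n)\|_\infty\le Ch_n$;*

*(iii) the numbers $\Delta_n:=G_n(w_n)+C_0h_n-G_\infty$ decrease to zero, and $\Delta_n-\Delta_{n+1}\ge b\alpha_n|e_n|$.*

*Proof.* (i) Let $C$ be the constant of Lemma 3.1 (iii). Choose $\bar\alpha\in(0,s]$ with $C\bar\alpha\le(1-b)/2$, and $C_1$ with $C/C_1\le c\bar\alpha(1-b)/2$. If $|e_n|\ge C_1h_n$, the test in Step 3 holds on $[c\bar\alpha,\bar\alpha]$. Hence $\alpha_n\ge\alpha_0:=c\bar\alpha$.

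(ii) On each new interval, the nodal vector of $\tilde w_n$ is within $Ch_n$ of a constant vector with entries in $U$. The projection in Step 4 fixes this constant vector, so $\|w_{n+1}-\tilde w_n\|_\infty\le Ch_n$. Now use Lemma 3.1 (i).

(iii) At a refinement we have $h_n\le2(h_n-h_{n+1})$, and otherwise $G_{n+1}(w_{n+1})=G_n(\tilde w_n)$. By (3.1), in both cases
$$G_{n+1}(w_{n+1})\le G_n(w_n)-b\alpha_n|e_n|+C_0(h_n-h_{n+1}).$$
Thus the bounded sequence $G_n(w_n)+C_0h_n$ decreases to a limit $G_\infty$, and $\sum\alpha_n|e_n|<\infty$.

By (i) and $h_n\to0$, it follows that $e_n\to0$. The remaining assertions follow from (3.1), Lemma 3.1 (ii) and $\|w_n-P_Uw_n\|_\infty\le Ch_n$. ■

The following proposition is the main step. It applies to any relaxed gradient projection iteration with summable errors. Distances are taken in $L^2$.

**PROPOSITION 4.1** *Let $(w_n)$ be any asymptotically extremal sequence, and suppose that every element of its set $\Omega$ of weak accumulation points satisfies (K). Suppose also that there exist $\tau_n\in[0,1]$ such that $s_n:=\sum_{k\le n}\tau_k\to\infty$ and the numbers*
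$$\beta_n:=\|w_{n+1}-(1-\tau_n)w_n-\tau_n\Phi(w_n)\|_2$$
*are summable. Then $\Omega$ is compact in $L^2$ and*
$$\frac1{s_n}\sum_{k\le n}\tau_k\operatorname{dist}(w_k,\Omega)^2\to0 .$$

*Proof.* The set $\Omega$ is weakly compact, hence compact by Lemmas 2.1 and 2.4. Since the weak topology is metrizable on bounded sets, we can choose $w_n^*\in\Omega$ with $w_n-w_n^*\rightharpoonup0$. Set $\mathcal D_n:=D(w_n,w_n^*)$. Every subsequence has a further subsequence along which, for some $w\in\Omega$,
$$w_n^*\to w\ \text{in }L^2,\qquad w_n\rightharpoonup w,\qquad\mathcal D_n=D(w_n,w)+o(1). \tag{4.1}$$
By Lemma 2.3, it follows that $\liminf\mathcal D_n\ge0$. It also follows that for each $\kappa>0$ there exists $\kappa'>0$ such that $\mathcal D_n\ge\kappa'$ for all large $n$ with $\|w_n-w_n^*\|_2\ge\kappa$. As the distances are bounded, it suffices to prove that
$$\limsup_{n\to\infty}\frac1{s_n}\sum_{k\le n}\tau_k\mathcal D_k\le0. \tag{4.2}$$

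(i) *Construction of the weights.* Write $\sigma_n:=\sigma_{w_n}$ and $\rho_n:=\rho_{w_n}$, and let $L\ge1$ be a common Lipschitz constant of the $\rho^i_n$. Fix $\varepsilon\in(0,1)$, then $\lambda=T/N\le\varepsilon/(8L)$ with $N$ an integer, and then $\delta>0$. Below, $C$ is independent of these three parameters, and $C_\lambda$ is independent of $\delta$.

For $j=0,\dots,N$, let $t_j:=j\lambda$ and $I_j:=[t_j-\lambda,t_j+\lambda]\cap I$. Let $\varphi_j$ be the product of $\psi$ and the piecewise affine hat function at $t_j$. Then $\varphi_j$ is a weight supported in $I_j$, it vanishes at both ends of $I_j$, and $\sum_j\varphi_j=\psi$.

Choose $n_0$ such that $\sum_{n\ge n_0}\beta_n\le\delta$ and, for all $n\ge n_0$ and all $i,j$:

(a) $\|\rho^i_{n+1}-\rho^i_n\|_\infty\le\varepsilon/4$;

(b) if $|\sigma^i_n|\ge\varepsilon\lambda$ on $I_j$, then $w^i_n$ is within $\delta$ of a constant in $L^2(I_j)$.

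Property (a) holds for large $n$ by (2.1), because $\|w_{n+1}-w_n\|_2\le\operatorname{res}(w_n)+\beta_n\to0$. For (b), let $P^i$ be the projection onto $[u^i_-,u^i_+]$, so that $\Phi(w_n)^i=P^i(w^i_n-\sigma^i_n/\gamma)$. If $\sigma^i_n\ge\varepsilon\lambda$ on $I_j$, then
$$|w^i_n-\Phi(w_n)^i|\ge\min\{|w^i_n-u^i_-|,\ \varepsilon\lambda/\gamma\}\quad\text{on }I_j.$$
The controls being bounded, $\|w_n^i-u^i_-\|_{L^2(I_j)}$ is at most a fixed multiple of $\operatorname{res}(w_n)$, which tends to zero. The other sign is treated in the same way.

For a given component $i$ and $n\ge n_0$, we say that the index $j$ is

- *calm at $n$* if $|\rho^i_n(t_j)|\le\varepsilon$;
- *fresh at $n$* if $n=n_0$, or if $w^i_n$ is within $\delta$ of a constant in $L^2(I_j)$;
- *active at $n$* if, for some $k\in[n_0,n]$, it is fresh at $k$ and calm at $k,k+1,\dots,n$;
- *blocked at $n$* if it is calm but not active at $n$.

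Let $\chi^i_n$ be the sum of the $\varphi_j$ over the indices active at $n$. Let $B^i_n$ be the union of the $I_j$ over the indices blocked at $n$.

(ii) *The blocked set is small.* We show that
$$\operatorname{meas}B^i_n\le C\lambda/\varepsilon. \tag{4.3}$$
Let $j$ be blocked at $n$, and let $k_j$ be the smallest $k\ge n_0$ such that $j$ is calm at $k,\dots,n$. Then $j$ is not fresh at any $k\in[k_j,n]$. In particular $k_j>n_0$, so $j$ is not calm at $k_j-1$. From (a) and (b) we get
$$|\rho^i_{k_j}(t_j)|>3\varepsilon/4,\qquad\min_{I_j}|\sigma^i_k|<\varepsilon\lambda\quad\text{for }k_j\le k\le n .$$

Now let $j,j'$ both be blocked at $n$, with $|t_j-t_{j'}|\le\varepsilon/(8L)$ and, say, $k_j\le k_{j'}=:k$. The convex hull of $I_j\cup I_{j'}$ lies within $\varepsilon/(4L)$ of $t_{j'}$, so $|(\sigma^i_k)'|>\varepsilon/2$ there. On the other hand, each of $I_j$ and $I_{j'}$ contains a point where $|\sigma^i_k|<\varepsilon\lambda$. These two points are less than $4\lambda$ apart, whence $|j-j'|<6$.

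Every interval of length $\varepsilon/(8L)$ thus contains at most six blocked nodes. This proves (4.3).

(iii) *A lower bound for the mean of $V(w_n,\chi_n)$.* Fix $i,j$. Consider a maximal run of consecutive iterations, finite or infinite, at which $j$ is active, and let $k$ be its first element. By maximality, $j$ is fresh at $k$.

Choose a Lipschitz function $\omega_k$ on $I_j$ with $\|\omega_k-w^i_k\|_{L^2(I_j)}\le\delta$, and take it *constant* if $k>n_0$. For $n$ in the run, define the Lipschitz functions
$$\omega_{n+1}:=(1-\tau_n)\omega_n+\tau_nP^i(\omega_n-\sigma^i_n/\gamma).$$
This recursion is pointwise nonexpansive in $\omega_n$, and $w^i_n$ satisfies it up to an error of norm at most $\beta_n$. Therefore
$$\|\omega_n-w^i_n\|_{L^2(I_j)}\le2\delta. \tag{4.4}$$
Since $P^i$ is nonexpansive and the square is convex, we have a.e.
$$|\omega_{n+1}'|^2\le(1-\tau_n)|\omega_n'|^2+\tau_n|\omega_n'-\rho^i_n/\gamma|^2 .$$
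Set $E_n:=\int_{I_j}\varphi_j|\omega_n'|^2dt$. Multiplying by $\varphi_j$ and integrating the cross term by parts, we obtain
$$E_{n+1}-E_n\le\frac{2\tau_n}\gamma\int_{I_j}\omega_n(\varphi_j\rho^i_n)'dt+\frac{\tau_n}{\gamma^2}\int_{I_j}\varphi_j|\rho^i_n|^2dt .$$
Here $|\rho^i_n|\le2\varepsilon$ on $I_j$, because $j$ is calm, and $\|(\varphi_j\rho^i_n)'\|_2\le C_\lambda$. With (4.4), this gives
$$E_{n+1}-E_n\le\frac{2\tau_n}\gamma\big[V^i(w_n,\varphi_j)+C_\lambda\delta+C\lambda\varepsilon^2\big].$$

We sum this inequality over all runs, truncated at a given iteration. The final energy of each run is nonnegative. Its initial energy is zero, except possibly for the one run that starts at $n_0$. Summing also over $i$ and the $N+1\le2T/\lambda$ indices $j$, we find
$$\liminf_{n\to\infty}\frac1{s_n}\sum_{k=n_0}^n\tau_kV(w_k,\chi_k)\ge-C_\lambda\delta-C\varepsilon^2. \tag{4.5}$$

(iv) *An upper bound for $V(w_n,\chi_n)$.* We show that
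$$\limsup_{n\to\infty}\,[V(w_n,\chi_n)+\mathcal D_n]\le\sup_\Omega M_{2\varepsilon}+C\lambda/\varepsilon. \tag{4.6}$$
Take a subsequence that realizes the upper limit and satisfies (4.1). There are finitely many indices, so we may also suppose that the sets of active and of blocked indices are constant along it. Write $\chi_n=\chi$ and $B^i_n=B^i$.

On the support of $\chi^i$ we have $|\rho^i_n|\le2\varepsilon$, hence $|\rho^i_w|\le2\varepsilon$. Consequently
$$\sum_i\int\chi^id\mu^i_w\le M_{2\varepsilon}(w).$$
For a.e. $t\in S^i_w$ we have $\rho^i_w(t)=0$. If such a point $t$ belongs to $I_j$, then $|\rho^i_n(t_j)|\le L\lambda+o(1)<\varepsilon$ for large $n$, so $j$ is active or blocked. Thus $\chi^i=\psi$ a.e. on $S^i_w\setminus B^i$.

Outside $S^i_w$, the functions $\eta^i_n:=w^i_n-w^i$ tend to zero in $L^2$ by Lemma 2.1. Using (4.3), we conclude that
$$\Big|\int_I\sum_{i,i'}(\psi-\chi^i)Q_w^{ii'}\eta^i_n\eta^{i'}_n\,dt\Big|\le C\lambda/\varepsilon+o(1).$$
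Now (4.6) follows from (2.4) and (4.1).

(v) By (4.5) and (4.6), the left-hand side of (4.2) is at most
$$\sup_\Omega M_{2\varepsilon}+C\lambda/\varepsilon+C\varepsilon^2+C_\lambda\delta .$$
It does not depend on the parameters. Letting first $\delta\to0$, then $\lambda\to0$, and finally $\varepsilon\to0$, we obtain (4.2) by Lemma 2.4. ■

**THEOREM 4.1** *Suppose (A1)–(A3). Let $(w_n)$ be generated by the Algorithm, with uniformly bounded DD. Then $e_n\to0$, $d_n\to0$, and the nonempty set $\Omega$ of weak accumulation points of $(w_n)$ consists of extremals of cost $G_\infty$. Suppose further that the elements of $\Omega$ satisfy (K).*

*(i) If $\sum h_n<\infty$, then $\Omega$ is compact in $L^2$ and $(w_n)$ has a strong accumulation point in $L^2$. Every such point is admissible and extremal.*

*(ii) If $\sum h_n^{1/2}<\infty$, then*
$$\frac1n\sum_{k=1}^n\operatorname{dist}(w_k,\Omega)^2\to0 .$$
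*In particular, after removal of a set of iterations of density zero, the sequence is relatively compact in $L^2$.*

*(iii) If $\sum h_n^{1/2}<\infty$ and $G(w_n)-G_\infty\le C/n$, then $\operatorname{dist}(w_n,\Omega)\to0$ along the whole sequence.*

*Proof.* The first assertions follow from Lemmas 4.1 and 2.1. Under (K), the set $\Omega$ is compact by Lemma 2.4.

(i) If $\sum\alpha_n<\infty$, then $(w_n)$ is a Cauchy sequence by Lemma 4.1 (ii). Otherwise Proposition 4.1 applies with $\tau_n=\alpha_n$ and $\beta_n\le Ch_n$. It gives $\liminf\operatorname{dist}(w_n,\Omega)=0$, and the compactness of $\Omega$ yields a strongly convergent subsequence.

(ii) Set $\tau_n:=\alpha_n$ if $|e_n|\ge C_1h_n$, and $\tau_n:=1$ otherwise. Then $\alpha_0\le\tau_n\le1$. In the second case, $\operatorname{res}(w_n)\le Ch_n^{1/2}$ by Lemma 3.1 (ii). Hence $\beta_n\le Ch_n^{1/2}$ for all $n$, and Proposition 4.1 gives the limit. A nonnegative sequence whose arithmetic means tend to zero converges to zero along a set of density one. This proves the last statement in (ii).

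(iii) Since $(h_n^{1/2})$ is nonincreasing and summable, $h_n=O(n^{-2})$, and so $\Delta_n\le C/n$. We also have
$$\|w_{n+1}-w_n\|_2\le C\alpha_n|e_n|^{1/2}+Ch_n.$$
Let $\theta\in(0,1)$ and $n\le k\le(1+\theta)n$. By the Cauchy-Schwarz inequality and Lemma 4.1 (iii),
$$\|w_k-w_n\|_2\le C(\theta n\Delta_n)^{1/2}+C\sum_{j\ge n}h_j\le C\theta^{1/2}+o(1).$$
By (ii), the minimum of $\operatorname{dist}(w_k,\Omega)$ over these $k$ tends to zero. Hence $\limsup\operatorname{dist}(w_n,\Omega)\le C\theta^{1/2}$, and $\theta$ is arbitrary. ■

If $r=0$, relative compactness follows directly from Lemmas 2.1 and 4.1, by the usual convexity argument. The new content of the theorem is the case $r\ge1$.

We now turn to the whole sequence. To apply the Algorithm to $G_a$, we treat $(a,w)_2$ as an integral cost. This replaces $\sigma_w$ by $\sigma_w+a$ and $\rho_w$ by $\rho_w+a'$. It preserves (A1) and (A2), and leaves $Q_w$ unchanged.

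**THEOREM 4.2** *Suppose (A1), (A2) and (UK), and let $d\ge d_0$, with $d_0$ as in Proposition 2.1. For almost every $a\in\Pi_d$, the following holds. Every sequence $(w_n)$ generated by the Algorithm for the cost $G_a$, with uniformly bounded DD and $\sum h_n^{1/2}<\infty$, converges strongly in $L^2$ to an extremal $w^*$ of $G_a$. Moreover, for large $n$,*
$$|G_a(w_n)-G_a(w^*)|\le C/n,\qquad\|w_n-w^*\|_{-1}^2\le C(|e_n|^{1/2}+h_n).$$
*The exceptional set does not depend on the initial control, the discretization or the parameters of the Algorithm.*

*Proof.* Let $a$ be as in Proposition 2.2. Since $\|w_{n+1}-w_n\|_2\to0$, the set $\Omega$ is weakly connected. It is also finite, hence $\Omega=\{w^*\}$ and $w_n\rightharpoonup w^*$.

The admissible controls $\bar w_n:=P_Uw_n$ satisfy $\|\bar w_n-w_n\|_\infty\le Ch_n$ and $P_d(\bar w_n-w^*)\to0$. By (2.1), (2.2) and Lemma 3.1 (ii),
$$\Gamma_a(\bar w_n)\le C(|e_n|^{1/2}+h_n).$$
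For large $n$, (2.7) now gives the second estimate of the theorem, and also
$$\Delta_n\le C(|e_n|^{1/2}+h_n).$$

We distinguish two cases. If $|e_n|<C_1h_n$, then
$$\Delta_{n+1}\le\Delta_n\le Ch_n^{1/2}\le C_2/(n+1).$$
If $|e_n|\ge C_1h_n$, then $\Delta_n^2\le C|e_n|$ and $\alpha_n\ge\alpha_0$. Hence $\Delta_{n+1}\le\Delta_n-\kappa\Delta_n^2$ for a fixed $\kappa>0$, so either $\Delta_{n+1}=0$ or $1/\Delta_{n+1}\ge1/\Delta_n+\kappa$.

By induction, $\Delta_n\le C/n$. With (3.1), this proves the first estimate. Since (UK) implies (K), Theorem 4.1 (iii) gives $w_n\to w^*$ in $L^2$. ■

## 5. Examples

a) Consider $y'=u$, $y(0)=0$, $U=[-1,1]$, with cost $\frac12\int_Iy^2dt$. Here $Q_w=1$. The controls $w_n(t)=\sin nt$ form an asymptotically extremal minimizing sequence with no strong accumulation point. Theorem 4.1 therefore cannot be deduced from (K) and the convergence of costs and residuals alone. It depends on the recursion satisfied by the iterates.

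b) If $f=f_0(t,y)+B(t)u$ and $U$ is a box, then (A1)–(A3) hold with $r=q$, and $Q=B^TH_{yy}B$. Consider in particular the Van der Pol system
$$y_1'=y_2,\qquad y_2'=-y_1+(1-y_1^2)y_2+u,\qquad|u|\le1,$$
with cost $\frac12\int_I(y_1^2+y_2^2)dt+g_0(y_1(T),y_2(T))$, where $g_0$ is any $C^2$ function. The states are bounded, because $y_1y_1'+y_2y_2'\le y_2^2+|uy_2|$. The dynamics are affine in $y_2$, so $Q_w=1$ for every control. Thus (UK) holds, and both theorems apply, for every horizon and every initial state.

c) Generic linear perturbations in a function space produce bang-bang minimizers (Domínguez Corella and Wachsmuth, 2023). The polynomial perturbations of Theorem 4.2 need not remove the singular arcs. To see this, take $T=5$ in Example (a), with the cost
$$G(w)=\frac12\int_0^5y^2dt+\frac12\cos(2y(5)).$$
Again $Q_w=1$, and $G$ is not convex, since $G''(0)[1,1]=125/3-50<0$.

Let $a$ be a polynomial with $|a|,|a'|,|a''|\le1/2$ on $I$, and let $w$ be any extremal of $G_a$. Its switching function satisfies
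$$\sigma''=a''-w,\qquad|\sigma'(0)|\le1/2,\qquad|\sigma(5)|\le3/2 .$$
Where $\sigma\ne0$ we have $w=-\operatorname{sign}\sigma$, hence $|\sigma|''\ge1/2$. If $\sigma$ had no zero, we would get $|\sigma(5)|\ge25/4-5/2>3/2$. By the same convexity, $\sigma$ vanishes between any two of its zeros.

The zero set is therefore an interval $[t_1,t_2]$, and the above bounds give $t_1\le1$ and $(5-t_2)^2\le6$. So, for all $a$ in a neighborhood of zero in $\Pi_d$, every extremal is singular on $[1,5/2]$, with $w=a''\in(-1,1)$ there. In particular, this holds for the strong limits given by Theorem 4.2.

## 6. Final comments

For problems satisfying (A1)–(A3) and the strict Kelley condition, and with summable mesh sizes, the strongly convergent subsequence assumed in the main theorem of Chryssoverghi (2005) always exists, provided the divided differences stay bounded. Only first order consistency of the schemes was used. Proposition 4.1 applies equally to the undiscretized method and to other discretizations with summable errors.

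Our assumptions on the problem and on the refining are stronger than those of the conditional theorem of 2005, and we do not claim that they are necessary. Relative compactness of the whole sequence in the singular case is proved only under the cost estimate of Theorem 4.1 (iii), which Theorem 4.2 verifies generically under (UK). The argument does not cover singular arcs of higher order, noncommuting control fields, constraints other than boxes on the affine components, or arbitrarily slow refining.
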